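# Kelly Fractions, Market Selection, and the Size of the Surviving Crowd

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many traders can survive in a prediction market where fractional Kelly bettors with fixed, distinct beliefs bet repeatedly on independent binary events with a fixed success probability. Under full Kelly betting, generically only one survives. We show that if the traders use $k$ different Kelly fractions, the largest possible number of survivors is exactly $2k$, for every $k$ and every success probability. Two outcomes can therefore support any number of traders. The markets that attain the bound have beliefs close to 0 and 1, and fractions close to any chosen value below 1 that exceeds the probabilities of both outcomes. In these markets all traders survive from any positive initial wealth, survival is robust to small changes in beliefs and fractions, and the long-run expected price can be made arbitrarily close to the true probability.

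## Introduction

A prediction market weighs opinions by the money behind them, and repeated betting moves that money. The range of opinions that the price reflects in the long run thus depends on which traders keep their wealth.

Kets, Pennock, Sethi, and Shah (2014) studied this question for repeated bets on a binary event of probability $p^*$. They proved that, among Kelly bettors, a uniquely most accurate trader acquires all the wealth (their Theorem 3). For two traders, they showed that the price equals $p^*$ when both hold wealth and expected wealth is unchanged (their Theorem 1). Their simulations suggest that two or three traders can survive if they bet a fraction of the Kelly stake. This raises the question of how large the surviving crowd can be.

We show that the answer is set by the number of attitudes to risk. When beliefs are distinct, at most two traders with any given Kelly fraction survive, one on each side of $p^*$. With a common fraction, we identify the survivors outside boundary cases, which extends the Kelly theorem of Kets et al. to every fraction.

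Our main result is that the resulting bound of $2k$ survivors for $k$ fractions is attained for every $k$ and $p^*$. The construction uses beliefs near 0 and 1, and fractions arbitrarily close to any $c$ with $\max(p^*,1-p^*)<c<1$. The long-run expected price is arbitrarily close to $p^*$. If the aim is only to have $n$ survivors, then $n-1$ of them can use fractions near any $c\in(0,1)$, provided that the remaining trader uses a fraction above $p^*$.

Our work belongs to the literature on market selection that includes Kelly (1956) and Blume and Easley (1992). Beygelzimer, Langford, and Pennock (2012) derived the price under fractional Kelly betting and observed that it resembles a discounted frequency. The closest results are those of Bottazzi and Giachini (2019a; 2019b), who give conditions for more than one trader to survive and relative entropy criteria for two-trader markets. Dindo and Massari (2020) show that the price can be more accurate than every trader when traders mix their beliefs with it. To our knowledge, none of these works proves that three traders with distinct beliefs can all survive in this market, or determines how many can. The mechanism we use is known in ecology as relative nonlinearity: competitors coexist by responding differently to fluctuations in one quantity (Levins 1979; Chesson 1994). We also use the persistence criterion of Benaïm and Schreiber (2019).

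## Preliminaries

There are $n$ traders. Trader $i$ has a belief $p_i\in(0,1)$, a Kelly fraction $c_i\in(0,1]$, and wealth $w_i^t$ at the end of period $t$. Initial wealth is positive and sums to 1. The outcomes $X^t$ are independent Bernoulli trials with success probability $p^*\in(0,1)$. The market clearing price and the wealth update are (Beygelzimer, Langford, and Pennock 2012)
$$q^t=\frac{\sum_i c_iw_i^{t-1}p_i}{\sum_i c_iw_i^{t-1}},\qquad w_i^t=w_i^{t-1}M_i(q^t,X^t),$$
where
$$M_i(q,1)=1-c_i+\frac{c_ip_i}{q},\qquad M_i(q,0)=1-c_i+\frac{c_i(1-p_i)}{1-q}.$$

Let $f(x)=p^*\log\frac{p^*}{x}+(1-p^*)\log\frac{1-p^*}{1-x}$. This function is strictly convex and nonnegative, and it vanishes only at $p^*$. The expected log growth of trader $i$ at price $q$ is
$$g_i(q)=f(q)-f(\tilde p_i),\qquad \tilde p_i=c_ip_i+(1-c_i)q.$$
The price stays between the extreme beliefs, so $\log M_i$ is bounded. The strong law for martingales gives, almost surely,
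$$\log w_i^t=\sum_{l\le t}g_i(q^l)+o(t).\tag{1}$$

A trader *vanishes* if $w_i^t\to0$ almost surely, and *survives* if $\liminf_t\mathbb E[w_i^t]>0$. A market is *persistent* if there are $A,\beta>0$ such that, for all positive initial wealth levels and all $x\in(0,1]$,
$$\limsup_t\mathbb P\big(\min_iw_i^t\le x\big)\le Ax^\beta,$$
and almost surely the long-run fraction of periods with $\min_iw_i^t\le x$ is at most $Ax^\beta$. In a persistent market every trader survives.

Wealth is a Markov chain on the closed simplex. Under an ergodic invariant law $\mu$, each trader is either *present*, with positive wealth almost surely, or *absent*, with zero wealth. Let $r_i(\mu)=\int g_i(q)\,d\mu$. If a stationary real sequence has integrable increments, then these have mean zero, by truncation and dominated convergence. Hence $r_i(\mu)=0$ for every present trader.

**Proposition 1.** *Suppose that $\sum_ir_i(\mu)>0$ for every ergodic law $\mu$ with an absent trader. Then the market is persistent, and so is every market with sufficiently close beliefs and fractions.*

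*Proof.* The first claim is Theorem 3.1 of Benaïm and Schreiber (2019) with equal weights. That theorem requires a compact state space and positive continuous multipliers with bounded logarithms, as we have here.

Suppose that the hypothesis failed along a sequence of markets converging to the given one. A weak limit of the offending laws would be invariant for the given market, be carried by the boundary of the simplex, and satisfy $\sum_ir_i\le0$. Its ergodic decomposition would then contradict the hypothesis. ∎

## Theoretical Results

We first bound the number of survivors. We then construct markets that attain the bound.

### Selection by Accuracy and Caution

A trader is eliminated by any rival on the same side of the truth who is more accurate and at least as cautious.

**Theorem 1.** *Suppose that $c_j\le c_i$, and that $p_j\ne p_i$ lies in the closed interval between $p_i$ and $p^*$. Then $\limsup_t t^{-1}\log w_i^t<0$ almost surely.*

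*Proof.* It suffices to find $\lambda>0$ such that $g_j-\lambda g_i>0$ on the compact range of prices. The claim then follows from (1) and $w_j^t\le1$.

If $p_j=p^*$, then $g_j\ge c_jf$ and $g_i(p^*)<0$, so any small $\lambda$ works. Otherwise, put
$$\lambda=\frac{c_j(p_j-p^*)}{c_i(p_i-p^*)}\in(0,1),\qquad \lambda'=c_j-\lambda c_i>0.$$
Then $1-\lambda-\lambda'=(1-c_j)-\lambda(1-c_i)\ge0$, and
$$\tilde p_j=\lambda\tilde p_i+\lambda'p^*+(1-\lambda-\lambda')q.$$
Convexity gives $g_j(q)-\lambda g_i(q)\ge\lambda'f(q)$. The right side is positive unless $q=p^*$. At $q=p^*$ the inequality is strict, because $\tilde p_i\ne p^*$. ∎

**Corollary 1.** *Suppose that all traders use the same fraction $c\in(0,1]$, and that their beliefs are distinct, differ from $p^*$, and lie on both sides of it. Let $i$ and $j$ be the traders nearest to $p^*$ from below and above. Every other trader vanishes. Trader $i$ vanishes if $g_i(p_j)<0$ and survives if $g_i(p_j)>0$. The same holds with $i$ and $j$ exchanged.*

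*Proof.* The others vanish by Theorem 1, so the price approaches $[p_i,p_j]$. By convexity, $g_i-g_j=f(\tilde p_j)-f(\tilde p_i)$ is nondecreasing in $q$. It equals $g_i(p_j)$ at $q=p_j$. If this value is negative, (1) shows that $i$ vanishes.

If it is positive, then $y=\log(w_i/w_j)$ has drift bounded below by a positive constant whenever $y$ is sufficiently negative and the others hold at most some $x_0\in(0,1)$. Choose $T$ so that, with probability at least $1/2$, the others hold at most $x_0$ at all times from $T$ on. Kill the process if they do not. Since $y$ has bounded increments, for small $\beta>0$ the killed process satisfies
$$\mathbb E[e^{-\beta y^{t+1}}]\le\rho\,\mathbb E[e^{-\beta y^t}]+A$$
for some $\rho<1$ and $A<\infty$. By Markov's inequality, $w_i^t$ exceeds a fixed positive constant with probability at least $1/4$ for every $t\ge T$. ∎

For two traders this is the criterion of Bottazzi and Giachini (2019a). For $c=1$ it selects the most accurate trader. Kets et al. report that traders with beliefs $0.3$, $0.5$ and $0.8$ all retain wealth after $10^5$ periods when $p^*=0.6$ and $c=0.01$. By Corollary 1 this is transient, since the first trader vanishes.

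### Expected Wealth and Prices

Fix $a,b\in(0,1)$. An *$\eta$-market* consists of two nonempty groups. The *pessimists* have beliefs at most $\eta$ and fractions within $\eta$ of $a$. The *optimists* have beliefs at least $1-\eta$ and fractions within $\eta$ of $b$.

From now on, $C$ denotes positive constants that depend only on $p^*$, $a$, $b$ and the group sizes. We write $x\asymp y$ if $1/C\le x/y\le C$. The symbols $O$ and $o$ refer to $\eta\to0$ and are uniform over invariant laws. We drop time indices: $w$ is wealth at the start of a period, $q$ and $X$ are that period's price and outcome, and a subscript $+$ marks the next period.

Let $W$ be the optimists' total wealth. For a pessimist $i$, let $v_i=w_i/(1-W)$ be his share of his group's wealth, and put $\varphi=\sum_iv_ip_i$. Let $\varphi'$ be the corresponding average of $1-p_j$ over the optimists. With $\Phi(x)=bx/(bx+a(1-x))$, the price satisfies
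$$q=(1+O(\eta))(\Phi(W)+\varphi),\qquad 1-q=(1+O(\eta))(1-\Phi(W)+\varphi').\tag{2}$$
Thus $\varphi$ acts as a floor under the price. Summing the optimists' wealth updates gives
$$W_+=(1+O(\eta))\,W\cdot\begin{cases}1-b+b/q&\text{if }X=1,\\ 1-b+b\varphi'/(1-q)&\text{if }X=0.\end{cases}\tag{3}$$

We compare this with a reference market in which the beliefs are exactly 0 and 1 and the fractions are $a$ and $b$. The optimist's wealth there follows
$$Z_+=\begin{cases}Z+a(1-Z)&\text{if }X=1,\\ (1-b)Z&\text{if }X=0,\end{cases}$$
and the price is $Q=\Phi(Z)$. Both maps are contractions. After extending the outcomes to negative times, we may therefore take $Z$ to be a stationary function of past outcomes. If $a=b$, then $Q=Z$ and $\mathbb E[Q]=p^*$.

Define $\alpha$ by $(1-b)^\alpha=1-p^*$, and put $s=3\alpha/4$.

**Proposition 2.** *In an $\eta$-market with small $\eta$, the upper limits as $t\to\infty$ of $\mathbb E[W^{-s}]$, $\mathbb E|W-Z|$ and $\mathbb E|q-Q|$ are at most $C$, $o(1)$ and $o(1)$ respectively. The same bounds hold in a stationary market where both groups have positive wealth, and there $\mathbb P(\sqrt\eta\le W\le1-\sqrt\eta)=1-o(1)$.*

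*Proof.* Let $\bar p$ be the largest belief of a pessimist. After a failure, $W_+\ge(1-b-\eta)W$. After a success, (2) and (3) give
$$W_+\ge\min(1,W/\bar p)/C.\tag{4}$$
Hence
$$\mathbb E[W_+^{-s}\mid w]\le\big((1-p^*)(1-b-\eta)^{-s}+C\eta^s\big)W^{-s}+C.$$
The coefficient tends to $(1-p^*)^{1/4}<1$, which proves the first bound. For a stationary market, apply this bound from each initial state to truncations of $W^{-s}$, and use Fatou's lemma.

By symmetry, a negative moment of $1-W$ is also bounded. So in the long run $W\in[\sqrt\eta,1-\sqrt\eta]$ with probability $1-o(1)$. On this interval, (2) and (3) show that $W$ follows the recursion for $Z$ up to an error $O(\sqrt\eta)$. Therefore
$$\mathbb E|W_+-Z_+|\le\max(1-a,1-b)\,\mathbb E|W-Z|+o(1).$$
This proves the second bound. The third follows from (2). ∎

### Traders with Different Fractions

The idea of the construction is as follows. A long run of failures drives the price very low. A pessimist whose belief is slightly above 0 then becomes a buyer, and gains if a success follows. We give each pessimist a different price scale at which this happens, and offset nearly all of his gain by making him bet slightly too much. When he is poor, the gain prevails. When he is rich, his belief raises the price floor and removes part of the gain.

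**The gain.** Assume $b>p^*$, so that $\alpha<1$. Let $U$ be the number of consecutive failures immediately before the current period. Then $a(1-b)^U\le Z\le(1-b)^U$, and $\mathbb P(U\ge u)=(1-b)^{\alpha u}$ for integers $u\ge0$. Hence, for $x,\theta\in(0,1]$,
$$\mathbb P(Q\le x)\asymp x^\alpha,\qquad N(\theta):=p^*\,\mathbb E\log(1+\theta/Q)\asymp\theta^\alpha.\tag{5}$$
The second estimate follows by integrating the first, since $\alpha<1$. The function $N$ is continuous and strictly increasing.

**The cost.** The log multiplier of a trader with belief 0 and fraction $a$, and its derivative in $a$, are
$$B(q,X)=X\log(1-a)+(1-X)\log\frac{1-(1-a)q}{1-q},$$
$$h(q,X)=-\frac{X}{1-a}+\frac{(1-X)q}{1-(1-a)q}.$$
The function $h$ is bounded and Lipschitz in $q\in[0,1]$, and $h=(1-e^{-B})/a$. Now $B(Q,X)$ is the increment of the stationary sequence $\log(1-Z)$. It is integrable because runs of successes have geometric tails, so its mean is zero. It is not constant, so Jensen's inequality gives
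$$\kappa:=-\mathbb E[h(Q,X)]>0.$$

**The market.** We build a market with $k_0$ pessimists and $k_1$ optimists. Let $k=\max(k_0,k_1)$. Take a large constant $R$, to be fixed before $\eta\to0$. Terms written with $O$ and $o$ may depend on $R$, but $C$ does not. For $1\le i\le k$, put
$$\gamma_i=(\log R)^{-2(k+1-i)},\qquad \delta_i=(1-\gamma_i)\eta R^{-i}.$$

Pessimist $i$ has fraction $c_i=a+\delta_i$. If $k_0=1$, his belief is $\eta^2$, and we do not need $b>p^*$. If $k_0\ge2$, define his belief by
$$\nu_i=\kappa\eta R^{-i},\qquad N(\theta_i)=\nu_i,\qquad p_i=\theta_i(1-c_i)/c_i.$$
The optimists are defined in the same way, after exchanging the two outcomes and exchanging $a$ with $b$. Optimist $j$ thus has fraction $b+\delta_j$.

For the rest of this subsection, let $k_0\ge2$, and let all indices refer to pessimists. We have
$$\kappa\delta_i=(1-\gamma_i)\nu_i,\qquad p_i\asymp\theta_i\asymp\nu_i^{1/\alpha}.$$
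For large $R$, the sequences $\delta_i$, $\theta_i$ and $p_i$ are strictly decreasing. Also $p_1=o(\eta)$, so we have an $\eta$-market. A Taylor expansion gives, uniformly in $q$,
$$\log M_i=B(q,X)+J_i+\delta_ih(q,X)+o(\eta),\qquad J_i=X\log(1+\theta_i/q).\tag{6}$$

Fix an ergodic law under which both groups have a present member, and run the stationary market over all integer times. We first show that the shares $v$ are nearly independent of the reference price, even on the rare occasions when that price is very low.

**Proposition 3.** *On an enlarged probability space there are $v^\circ$ and $Q^\circ$, with the laws of $v$ and $Q$, such that $v^\circ$, $Q^\circ$ and $X$ are independent and the following holds. Put $\varphi^\circ=\sum_iv_i^\circ p_i$ and*
$$\zeta=\min\Big\{1,\ \max_{i\text{ present}}\Big|\log\frac{v_i}{v_i^\circ}\Big|+\Big|\log\frac{q}{Q^\circ+\varphi^\circ}\Big|\Big\},$$
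$$\omega=\min(1,\theta_1/q)+\min(1,\theta_1/Q^\circ).$$
*Then $\mathbb E[\zeta]=o(1)$, $\mathbb E[\omega]=O(\eta)$ and $\mathbb E[\zeta\omega]=o(\eta)$.*

*Proof.* Bars denote values at the start of the current run of $U$ failures, just after the last success. The history $\mathcal H$ up to that moment, indexed backwards from it, is independent of $U$. Its law is that of the stationary past conditioned on the last outcome being a success.

Let $L=\lceil\log(1/\eta)\rceil$, and let $v^\circ$ be the vector of shares $L$ periods before the run began. Compute $Z^\circ$ and $Q^\circ$ from the actual outcomes since that earlier time, preceded by fresh independent outcomes, which we include in $\mathcal H$. This gives the stated laws and independence.

*Bounding $\zeta$.* By (6), a period changes each $\log v_i$ by at most $J_1+O(\eta)$. Since $q\ge W/C$ and $\log(1+x)\le x^s/s$, Proposition 2 gives $\mathbb E[J_1]=O(\theta_1^s)=O(\eta^{3/4})$. Conditioning on the last success costs a factor of at most $1/p^*$. Hence
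$$\mathbb E\max_i|\log(\bar v_i/v_i^\circ)|=O(L\eta^{3/4})=o(1).$$
By contraction, $|\bar Z-\bar Z^\circ|=o(1)$, and we also have $\bar Z^\circ\ge a$. Together with Proposition 2, this yields an event $G\in\mathcal H$ of probability $1-o(1)$ on which
$$\bar v_i=(1+o(1))v_i^\circ,\qquad \bar W=(1+o(1))\bar Z^\circ,\qquad \bar W\le1-\sqrt\eta.$$

On $G$, each failure in the run multiplies $W$ by $(1-b)(1+O(\sqrt\eta))$, by (2) and (3). In particular, $W$ stays below $1-\sqrt\eta$. Each failure also multiplies $Z^\circ$ by $1-b$, and each $v_i$ by $1+O(\eta)$. Since $\log\Phi(x)$ is Lipschitz in $\log x$, (2) gives $\zeta\le o(1)+O(\sqrt\eta)U$ on $G$. Thus $\zeta=o(1)$ on $G\cap\{U\le\eta^{-1/4}\}$, and $\mathbb E[\zeta]=o(1)$.

*Bounding $\omega$.* Put $V=(1-b-\eta)^U$, and define $\alpha'$ by $(1-b-\eta)^{\alpha'}=1-p^*$. Then $\alpha'=\alpha-O(\eta)$, so $s\le\alpha'<\alpha$ and $\theta_1^{\alpha'}=O(\eta)$. From $\mathbb P(V\le x)\le x^{\alpha'}$ we obtain
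$$\mathbb E\min(1,x/V)\le C\min(1,x^{\alpha'}).$$
We also have $q\ge\bar WV/C$ and $Q^\circ\ge V/C$.

Let $W_-$ be the optimists' wealth just before the last success. It has the stationary law, and (4) gives $\bar W\ge\min(1,W_-/p_1)/C$. Consequently,
$$\mathbb E[\omega\mid\mathcal H]\le C\theta_1^{\alpha'}+C(\theta_1p_1/W_-)^s=O(\eta)+O(\eta^{3/2})W_-^{-s}.$$
By Proposition 2, $\mathbb E[\omega]=O(\eta)$ and $\mathbb E[\omega;G^c]=o(\eta)$. Finally, $\omega\le2$ and $\mathbb P(U>\eta^{-1/4})=o(\eta)$. Combining these bounds with the bound on $\zeta$ gives $\mathbb E[\zeta\omega]=o(\eta)$. ∎

The part of trader $i$'s gain that a floor $x$ removes is
$$K_i(x)=p^*\,\mathbb E\Big[\log\Big(1+\frac{\theta_i}{Q}\Big)-\log\Big(1+\frac{\theta_i}{Q+x}\Big)\Big].$$
This function is increasing, and
$$0\le K_i(x)\le\min(\nu_i,N(x)),\qquad K_i(p_i/2)\ge\nu_i/C.\tag{7}$$
For the upper bound, note that the integrand is symmetric in $\theta_i$ and $x$. For the lower bound, restrict to $Q\le p_i/4$. There the integrand is at least $1/C$, because $\theta_i/p_i\ge a$, and (5) applies.

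Put $D_i=\mathbb E[K_i(\varphi)]$ and $J_i^\circ=X\log(1+\theta_i/(Q^\circ+\varphi^\circ))$. By independence,
$$\mathbb E[J_i^\circ\mid v^\circ]=\nu_i-K_i(\varphi^\circ).$$

**Proposition 4.** *There is a number $\Lambda$ such that every pessimist, present or absent, has growth rate*
$$r_i=\Lambda+\gamma_i\nu_i-D_i+o(\eta).$$

*Proof.* Both $q$ and $Q^\circ+\varphi^\circ$ are at least $p_{k_0}$, and $\theta_1/p_{k_0}=O(1)$. For $x\ge p_{k_0}$, the function $\log(1+\theta_i/x)$ and its derivative in $\log x$ are therefore $O(\min(1,\theta_1/x))$. It follows that $|J_i-J_i^\circ|=O(\zeta\omega)$, so
$$\mathbb E[J_i]=\nu_i-D_i+o(\eta).$$
Proposition 2 gives $\mathbb E[h(q,X)]=-\kappa+o(1)$. Now take expectations in (6), with $\Lambda=\mathbb E[B(q,X)]$. ∎

The remaining difficulty is that one pessimist's floor could deprive more extreme pessimists of their gains. The next result shows that this rarely happens. Its proof is a discrete version of the usual convex function bound on local time.

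**Proposition 5.** *Let $R$ be large and $\eta$ small. Suppose that pessimist $i$ and some pessimist of higher index are present, and that $D_i\le2\gamma_i\nu_i$. Then*
$$\mathbb P(v_i\ge e^{-x})\le C(1+x)\gamma_i\qquad\text{for all }x\ge0.$$

*Proof.* Let $y=\log(v_i/\sum_{l>i}v_l)$, and define $y^\circ$ likewise from $v^\circ$. By (6), the increment $\xi$ of $y$ satisfies
$$\xi\ge J_i+\delta_ih-J_{i+1}-C\nu_{i+1}-o(\eta).$$
Fix a level $z$, and let $\psi(y)=\log(1+e^{y-z})$, so that $0<\psi',\psi''<1$. The estimates below are uniform in $z$. Convexity at $y+J_i$ gives
$$\psi(y+\xi)-\psi(y)\ge\psi(y+J_i)-\psi(y)+\delta_i\psi'(y)h-O(\eta)J_i-J_{i+1}-C\nu_{i+1}-o(\eta).\tag{8}$$
The left side has mean zero by stationarity. On the right, $\mathbb E[J_l]\le\nu_l+o(\eta)$ for every $l$, and Proposition 3 gives
$$\mathbb E[\psi'(y)h(q,X)]=-\kappa\,\mathbb E[\psi'(y^\circ)]+o(1).$$

For $x\ge p_{k_0}$, the function $\psi(y+\log(1+\theta_i/x))-\psi(y)$ and its derivatives in $y$ and $\log x$ are $O(\min(1,\theta_1/x))$. Hence, with an error $O(\zeta\omega)$, we may replace $\psi(y+J_i)-\psi(y)$ by
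$$\psi(y^\circ+J_i^\circ)-\psi(y^\circ)=\psi'(y^\circ)J_i^\circ+\Delta,$$
where the remainder $\Delta$ is nonnegative. Taking expectations in (8),
$$0\ge(\nu_i-\kappa\delta_i)\,\mathbb E[\psi'(y^\circ)]-D_i+\mathbb E[\Delta]-C\nu_{i+1}-o(\eta).$$
The first term is nonnegative, and $\nu_{i+1}=\nu_i/R\le\gamma_i\nu_i$. Thus $\mathbb E[\Delta]\le C\gamma_i\nu_i$.

Suppose that $|y^\circ-z|\le1$, $\varphi^\circ\le p_i/2$, $Q^\circ\le p_i/2$ and $X=1$. Then $J_i^\circ\ge\log(1+\theta_i/p_i)\ge a$, so $\Delta\ge1/C$. The last two conditions are independent of the first two, and by (5) they have probability at least $\nu_i/C$. Therefore
$$\mathbb P(|y-z|\le1,\ \varphi\le p_i/2)\le C\gamma_i\qquad\text{for every }z.$$
By (7), we also have $\mathbb P(\varphi\ge p_i/2)\le CD_i/\nu_i\le C\gamma_i$.

If $y\ge0$, then pessimists $1,\dots,i$ hold at least half of their group's wealth, so $\varphi\ge p_i/2$. Covering $[-x,0]$ by intervals of length 2 now gives $\mathbb P(y\ge-x)\le C(1+x)\gamma_i$. Since $v_i\le e^y$, the claim follows. ∎

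### The Number of Survivors

We can now prove the main result.

**Theorem 2.** *Let $p^*,a,b\in(0,1)$, $\varepsilon>0$, and $k_0,k_1\ge1$. Assume that $b>p^*$ if $k_0\ge2$, and that $a>1-p^*$ if $k_1\ge2$. Then there is a market of $k_0+k_1$ traders with distinct beliefs that has the following properties.*

1. *There are $k_0$ traders with beliefs below $\varepsilon$ and fractions within $\varepsilon$ of $a$, and $k_1$ traders with beliefs above $1-\varepsilon$ and fractions within $\varepsilon$ of $b$.*
2. *The market is persistent. In particular, all traders survive.*
3. *If $a=b$, the traders use exactly $\max(k_0,k_1)$ different fractions, and $\limsup_t|\mathbb E[q^t]-p^*|<\varepsilon$.*

*Persistence, and the price bound when $a=b$, continue to hold under all sufficiently small changes to the beliefs and fractions.*

*Proof.* Take the market constructed above, with $R$ large and then $\eta$ small. Property 1 is immediate. Property 3 follows from the construction and Proposition 2. Nearby markets are also $\eta$-markets, so they satisfy the same price bound. It remains to verify the hypothesis of Proposition 1. Let $\mu$ be an ergodic law with an absent trader.

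Suppose first that all optimists are absent. Then $q\le\eta$, so each optimist has growth rate at least $p^*\log(1/\eta)-C$. Every trader has growth rate at least $\log(1-c_i)\ge-C$. The sum is therefore positive for small $\eta$. The case in which all pessimists are absent is symmetric.

Now suppose that both groups have a present member. Present traders have growth rate zero, so it suffices to show that every absent trader has a positive one. By symmetry, consider an absent pessimist $j$. Then $k_0\ge2$, and Propositions 3–5 apply.

Let $m$ be the highest index of a present pessimist. Then $\varphi\ge p_m$ always, so (7) gives $\nu_m/C\le D_m\le\nu_m$. Since $r_m=0$ and $\gamma_m$ is small, Proposition 4 yields
$$\nu_m/C\le\Lambda\le2\nu_m.\tag{9}$$

If $j>m$, then Proposition 4, (7) and (9) give
$$r_j\ge\nu_m/C-\nu_m/R-o(\eta)>0.$$

Let $j<m$. Every present pessimist $i<m$ has $r_i=0$, so
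$$D_i=\Lambda+\gamma_i\nu_i+o(\eta)\le2\nu_i/R+\gamma_i\nu_i+o(\eta)\le2\gamma_i\nu_i.$$
Hence Proposition 5 applies to each of them.

The pessimists of index above $j$ contribute at most $p_{j+1}$ to $\varphi$, and $j$ contributes nothing. So if $\varphi>2p_{j+1}$, some present $i<j$ has $v_i\ge p_{j+1}/(kp_1)\ge R^{-C}$. By Proposition 5,
$$\mathbb P(\varphi>2p_{j+1})\le C\log R\sum_{i<j}\gamma_i\le\frac{C\gamma_j}{\log R}.$$
Using (7) and (5), for large $R$ we obtain
$$D_j\le\nu_j\,\mathbb P(\varphi>2p_{j+1})+N(2p_{j+1})\le\frac{C\gamma_j\nu_j}{\log R}+\frac{C\nu_j}{R}\le\frac{\gamma_j\nu_j}{2}.$$
Since $\Lambda>0$, Proposition 4 gives $r_j\ge\gamma_j\nu_j/2-o(\eta)>0$.

All estimates are uniform in $\mu$, so one choice of $R$ and $\eta$ works for every ergodic law. ∎

**Corollary 2.** *Fix $p^*\in(0,1)$ and $k\ge1$. In any market with distinct beliefs and at most $k$ different Kelly fractions, all but at most $2k$ traders vanish. There is a persistent market with $2k$ distinct beliefs and exactly $k$ fractions.*

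*Proof.* By Theorem 1, among the traders who use a given fraction, only the nearest to $p^*$ on each side can avoid vanishing. If one of them has belief $p^*$, all the others with that fraction vanish. This gives the upper bound. To attain it, apply Theorem 2 with $k_0=k_1=k$ and $a=b>\max(p^*,1-p^*)$. ∎

Taking $k_1=1$ and $b>p^*$ in Theorem 2 leaves $a$ unrestricted. Thus, for every $p^*$, any number of arbitrarily cautious traders can survive alongside one bolder counterparty.

## Discussion

The number of beliefs that a binary market can sustain is limited by the variety of its traders' Kelly fractions, with at most two survivors per fraction. The differences between fractions can be arbitrarily small. When $a=b$, replacing every fraction in Theorem 2 by $a$ would cause all but two traders to vanish.

The construction has limits. It uses beliefs near 0 and 1, and the open set of parameters it produces may be very thin. It also needs some traders to bet enough that the price has a heavy tail near 0 or 1. The price is accurate only in expectation: when $a=b$, the reference price has variance $ap^*(1-p^*)/(2-a)$.

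We do not know whether arbitrarily many traders can survive when $p^*$ is fixed and all fractions are small, or when beliefs are confined to a fixed compact subinterval of $(0,1)$. It would also be useful to find the analogue of Corollary 2 for traders with constant relative risk aversion.
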